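# A strong converse for the computational Stein's lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** The computational relative entropy of Meyer et al. is the best type II error exponent that non-uniform polynomial-size circuits reach on polynomially many copies as the type I error tends to zero. Their computational Stein's lemma has a weak converse, and they asked for a strong one. We prove one for states of polynomially many qubits. Whenever the computational relative entropy is polynomially bounded, every constant type I error in $(0,1)$ gives the same exponent up to negligible terms. Here the regularization uses $\lceil n^k\rceil$ copies with real $k$. If $k$ is restricted to integers, as in the original definition, the exponents agree up to an additional factor $1+o(1)$, which cannot be removed in general. The common value equals the computational two-outcome measured relative entropy as soon as one measured Rényi divergence of order above one is polynomially bounded. For the computational entropy, the converse extends to inverse polynomial success probabilities, while for general pairs it can fail at any vanishing success probability. We also show that the computational Rains bound holds at every constant error. The main tool is a dimension-free procedure that reduces the type I error of a family of tests at polynomial cost and almost preserves their exponent.

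---

Quantum Stein's lemma has two halves. Hiai and Petz showed that the relative entropy is the best type II exponent at vanishing type I error [2]. Ogawa and Nagaoka showed that tolerating a type I error of, say, 99% does not improve this exponent [3]. The second half, the strong converse, makes the relative entropy a threshold that does not depend on the chosen error tolerance.

Meyer, Raza, Rizzo, Leone, Jerbi and Eisert carried the first half over to observers with polynomially many copies and gates [1]. Their computational Stein's lemma identifies the computational relative entropy with a regularized measured relative entropy, provided that a measured max-relative entropy is polynomially bounded. At type I error $\epsilon$, their converse loses a factor $1/(1-\epsilon)$. This leaves room for an efficient test with error 99% to reach a hundred times the exponent of any reliable one. They list the strong converse as an open problem.

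The usual proofs do not settle it. The blowing-up method enlarges the acceptance region of a test without controlling its complexity. The Rényi method needs continuity at order one, which fails under polynomial regularization. For example, two bits that equal $1$ with probabilities $2^{-n}$ and $2^{-n^2}$ have negligible computational relative entropy, but their Rényi divergence is $n^2-O(n)$ at every fixed order above one.

In this work, we prove the strong converse by constructing a reliable test out of unreliable ones. The construction uses the given circuits and their inverses as subroutines. It never prepares either state, so the states may have arbitrary complexity.

### Related works

The closest result is the computational Stein's lemma of Ref. [1], which builds on the single-shot quantity of Munson et al. [4]. Yángüez, Hahn and Kochanowski independently proved a one-sided computational Stein bound [5], adapting the treatment of restricted measurements by Brandão et al. [6]. A strong converse is not automatic for restricted measurements: Hayashi and Cheng show that the Stein exponent of covariant measurements does depend on the error [7]. Classically, Etesami, Mahloujifar and Mahmoody give an algorithmic form of blowing up [8], which uses a sampler for the underlying distribution.

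We borrow several ideas. To combine non-commuting tests, we use Sen's tilted span [9], implemented by repeated measurements in the spirit of quantum OR procedures [10, 11]. Closing a gap by a constant fraction in each round is also the strategy of Hayashi and Yamasaki's proof of the generalized quantum Stein's lemma [12], where complexity plays no role. Our result on entropy uses the Hamming distance to a subspace [13, 14] and Marriott–Watrous amplification [15].

## I. Technical contributions

Throughout, $\rho_n$ and $\sigma_n$ are states of $\operatorname{poly}(n)$ qubits and circuits are non-uniform. As in Ref. [1], an underline marks a computational quantity, and $\simeq$ and $\lesssim$ denote equality and order up to negligible terms. Formal definitions are in Appendix A.

### A. Polynomial regularization at fixed error

Let $D_h^\epsilon(\rho\|\sigma;G)$ be the hypothesis testing relative entropy restricted to tests with at most $G$ gates. We study

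$$
\underline D^\epsilon(\rho_n\|\sigma_n):=\underline{\lim}_{\ell\to\infty}\ \underline{\liminf}_{k\to\infty}\ \frac1m D_h^\epsilon(\rho_n^{\otimes m}\|\sigma_n^{\otimes m};m^\ell),\qquad m=\lceil n^k\rceil ,
$$

with the order limits of Ref. [1]. The computational relative entropy is $\underline D=\inf_{\epsilon>0}\underline D^\epsilon$. We write $\underline D^0$ for the exponent under the much stricter demand that the type I error on $m$ copies is at most $e^{-\sqrt m}$.

One convention matters. We let $k$ run through the reals, and add a subscript $\mathbb N$ when it runs through the integers. Ref. [1] writes its limits with integer $k$, although its proof of additivity treats them as limits over all polynomial numbers of copies. The two choices can give different results at negligible precision, so we treat both.

### B. Computational strong converse

**Theorem (Theorem D.1).** *Let $\epsilon\in(0,1)$ be a constant. If $\underline D(\rho_n\|\sigma_n)\le\operatorname{poly}(n)$, then*

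$$
\underline D^\epsilon(\rho_n\|\sigma_n)\simeq\underline D(\rho_n\|\sigma_n)\simeq\underline D^0(\rho_n\|\sigma_n).
$$

*For arbitrary states and all constants $c>0$ and $\delta\in(0,1)$,*

$$
(1-n^{-c})\,\underline D^\epsilon\lesssim\underline D^0\le\underline D^\epsilon
\qquad\text{and}\qquad
(1-\delta)\,\underline D^\epsilon_{\mathbb N}\lesssim\underline D^0\le\underline D^\epsilon_{\mathbb N}.
$$

The last statement is equality up to a factor $1+o(1)$. The converse in Ref. [1] discards a factor of this same kind when it sends $1/(1-\epsilon)$ to one.

The idea is easiest to see classically. Suppose that tests with exponent $R$ and error $\epsilon$ exist at block lengths $m_0,Km_0,K^2m_0,\dots$. Test a long block, and if it fails, split it and test the pieces. For a large constant $K$, the failure of a block says little about most of its pieces. The fraction of copies that lie in no accepted block therefore shrinks geometrically, and $O(\log n)$ scales make it inverse polynomial.

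Quantumly, a failed test damages its block. We overcome this with a measurement that reports the first successful test in an ordered list (Lemma B.1). Using it at inverse polynomial accuracy on all $\log n$ levels of a recursion would cost $n^{O(\log n)}$ gates. Instead, we build one test for each *pair* of scales, with an accuracy that depends only on their distance. The total cost is then polynomial (Theorem C.1).

### C. Computational Stein's lemma at every error

Let $\underline D^{\mathbf 2}$ and $\underline D^{\mathbf 2}_\alpha$ be the computational two-outcome measured relative entropy and Rényi divergences. Ref. [1] states $\underline D\simeq\underline D^{\mathbf 2}$ under the hypothesis $\underline D^{\mathbf 2}_{\max}\le\operatorname{poly}(n)$. We weaken the hypothesis and remove the limit $\epsilon\to0$.

**Theorem (Theorem E.1).** *If $\underline D^{\mathbf 2}_\alpha(\rho_n\|\sigma_n)\le\operatorname{poly}(n)$ for some fixed $\alpha\in(1,\infty]$, then for every constant $\epsilon\in(0,1)$,*

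$$
\underline D^\epsilon(\rho_n\|\sigma_n)\simeq\underline D^{\mathbf 2}(\rho_n\|\sigma_n).
$$

Some hypothesis is needed, since the distributions $(1-2^{-n},2^{-n})$ and $(1,0)$ have $\underline D\simeq0$ and $\underline D^{\mathbf 2}=\infty$. An exponentially small perturbation removes this obstruction. Assuming only $\underline D\le\operatorname{poly}(n)$, we show (Corollary E.2)

$$
\underline D^\epsilon(\rho_n\|\sigma_n)\simeq\sup_{j\ge1}\ \underline D^{\mathbf 2}\big(\rho_n\,\big\|\,(1-e^{-n^j})\sigma_n+e^{-n^j}\rho_n\big).
$$

### D. Limits of the strong converse

Theorem D.1 is sharp in two respects (Proposition F.1). First, for every function $\epsilon(n)\to1$, however slow, there are classical states of bounded relative entropy with $\underline D^{\epsilon(n)}\not\simeq\underline D$. Second, there are such states with $\underline D^{3/4}_{\mathbb N}\not\simeq\underline D^{1/4}_{\mathbb N}$. The factor $1+o(1)$ for integer exponents is therefore necessary, and a test can exceed $\underline D$ at isolated block lengths.

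## II. Applications

### A. Computational entropy

Let $\omega_n$ be the maximally mixed state in dimension $d_n$. The computational entropy at error $\epsilon$ is $\underline S^\epsilon(\rho_n)=\log d_n-\underline D^\epsilon(\rho_n\|\omega_n)$. Both limitations above disappear for this quantity.

**Theorem (Theorem G.2).** *For every state $\rho_n$ of polynomially many qubits and every constant $c>0$, with real or with integer exponents,*

$$
\underline S^{\,1-n^{-c}}(\rho_n)\simeq\underline S(\rho_n).
$$

The proof uses a different construction, which needs a test at only one block length.

### B. Computational entanglement theory

Ref. [1] bounds the computational distillable entanglement at vanishing error by the computational Rains bound $\underline R$. Let $\underline E_D^\epsilon$ be the distillation rate of efficient LOCC protocols that reach fidelity $1-\epsilon$.

**Theorem (Corollary H.1).** *For every bipartite state $\rho_n$ of polynomially many qubits and every constant $\epsilon\in(0,1)$, we have $\underline E^\epsilon_D(\rho_n)\lesssim\underline R(\rho_n)$, both regularized with real exponents.*

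## III. Conclusions and outlook

A polynomially bounded computational relative entropy does not depend on the constant error used to define it. The proof is a finite-size circuit construction that is independent of the states and their dimension. Two questions remain open.

*Smaller success probabilities.* The examples of Proposition F.1 have superpolynomial max-relative entropy. We do not know whether Theorem G.2 extends to all pairs with $\underline D^{\mathbf 2}_{\max}\le\operatorname{poly}(n)$.

*Strong converse exponents.* Ref. [1] also asks about exponentially small success probabilities. Our constructions do not have polynomial cost in that regime.

---

# Supplementary Material

| Symbol | Description |
|---|---|
| $\rho(T)$ | $\operatorname{Tr}[T\rho^{\otimes m}]$ for a test $T$ on $m$ copies |
| $\underline D^\epsilon$, $\underline D^\epsilon_{\mathbb N}$ | Exponent at error $\epsilon$, with real or integer $k$ (Definition A.1) |
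| $\underline D^0$ | Supremum of the reliable rates (Definition A.2) |
| $\underline D^{\mathbf 2}$, $\underline D^{\mathbf 2}_\alpha$ | Computational two-outcome measured divergences |
| $\{X\ge t\}$ | Spectral projector of $X$ |
| $[x]_+$ | $\max\{x,0\}$ |

## Appendix A: Rates and polynomial limits

Logarithms are natural. A *test* is a circuit of two-qubit gates on the input and on ancillas in $|0\rangle$, followed by a measurement of one output qubit. We identify it with its accepting POVM effect. Ref. [1] instead accepts when a chosen set of qubits is all zero. Writing that condition into one qubit costs a number of gates linear in the circuit and input sizes, so the regularized quantities agree.

A test $T$ on $m$ copies has *error* $1-\rho(T)$. It has *exponent at least $r$* if $\sigma(T)\le e^{-mr}$. In Appendices A–D we allow any $\sigma\ge0$ with $\operatorname{Tr}\sigma\le1$, so every test has exponent at least $0$.

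The order limits of Ref. [1] are taken in the Dedekind–MacNeille completion of $[0,\infty]^{\mathbb N}$ under eventual domination. If $f_{k,\ell}$ is non-decreasing in $\ell$, then $\underline{\lim}_\ell\,\underline{\liminf}_k f_{k,\ell}=\sup_\ell\inf_{k\ge\ell}f_{k,\ell}$. This gives the following description.

**Definition A.1 (Rates).** Let $F(\rho\|\sigma;G)\ge0$ be non-decreasing in $G$. A function $R\colon\mathbb N\to[0,\infty]$ is a *rate* for $\underline F$ if there is an $\ell$ such that, for every real $k\ge\ell$ and all sufficiently large $n$,

$$
\tfrac1mF(\rho_n^{\otimes m}\|\sigma_n^{\otimes m};m^\ell)\ge R(n),\qquad m=\lceil n^k\rceil .
$$

The threshold for $n$ may depend on $k$. The quantity $\underline F$ is the supremum of its rates. Restricting to integer $k$ defines $\underline F_{\mathbb N}$.

For $\underline D^\epsilon$, the function $F$ is $-\log$ of the smallest type II error among $G$-gate tests with error at most $\epsilon$. This minimum is attained by compactness. For $\underline D^{\mathbf 2}$ and $\underline D^{\mathbf 2}_\alpha$, it is the supremum over $G$-gate tests of the divergence between the two binary outcome distributions.

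An element of the completion is determined by the functions that bound it from above. We write $X\lesssim Y$ if $h+n^{-c}$ bounds $X$ for every upper bound $h$ of $Y$ and every $c$. On functions, this is the order up to negligible terms. We write $X\simeq Y$ if both directions hold. To prove $X\lesssim Y$, it suffices to show that $[R-n^{-c}]_+$ is a rate for $Y$ for every rate $R$ for $X$ and every $c$.

**Definition A.2 (Reliable rates).** A function $R$ is *reliable* if there is an $\ell$ such that, for all large $n$ and all $N\ge n^\ell$, some test on $N$ copies has at most $N^\ell$ gates, error at most $e^{-\sqrt N}$ and exponent at least $R(n)$. The supremum of the reliable rates is $\underline D^0$.

For every constant $\epsilon\in(0,1)$, the definitions give

$$
\underline D^0\le\underline D\le\underline D^\epsilon\le\underline D^\epsilon_{\mathbb N}.\tag{A1}
$$

**Lemma A.3 (Repetition).** *Let $c>0$. Suppose that for all large $n$ there is a test $T$ on $m$ copies, with $n^c\le m\le\operatorname{poly}(n)$, that has $\operatorname{poly}(n)$ gates, exponent at least $r(n)\ge0$, and $\rho_n(T)\ge p(n)\ge1/\operatorname{poly}(n)$. Then $[(1-n^{-c})pr-n^{-c}]_+$ is reliable.*

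*Proof.* Let $\xi=pn^{-c}/2$. Run $T$ on $B=\lfloor N/m\rfloor$ disjoint blocks and accept if at least $(p-\xi)B$ runs accept. By Hoeffding's inequality, the error is at most $e^{-2\xi^2B}$. The type II error is at most $2^Be^{-mr(p-\xi)B}$, so the exponent is at least $(1-m/N)(p-\xi)r-1/m$. Once $N$ exceeds a suitable polynomial in $n$, we have $m/N\le n^{-c}/2$ and $2\xi^2B\ge\sqrt N$, and the number of gates is polynomial in $N$. ∎

Repetition loses the factor $p$ in the exponent. The next two appendices remove this loss.

## Appendix B: Merging an ordered list of tests

We need one measurement that does almost as well as each test in a list. Early outcomes must stay unlikely whenever the early tests are unlikely to accept, with no additive error, because type II errors are exponentially small.

**Lemma B.1 (Ordered merging).** *Let $S_0,\dots,S_A$ be tests on the same system with at most $G\ge1$ gates each, and let $0<\eta\le1/2$. There is a measurement with outcome $Y\in\{0,\dots,A,\infty\}$ and $G\cdot\operatorname{poly}((A+1)/\eta)$ gates such that, for every state $\tau$ and every $0\le b\le A$,*

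$$
\operatorname{Tr}[S_b\tau]-2\eta\ \le\ \mathbb P_\tau[Y\le b]\ \le\ \frac1\eta\sum_{i=0}^b\operatorname{Tr}[S_i\tau].
$$

*Proof.* Give each test its own ancillas. Running its circuit, projecting onto the accepting output and undoing the circuit defines a projector $P_i$ with $\langle0|P_i|0\rangle_{\rm anc}=S_i$.

We first tilt these projectors as in Ref. [9]. Add $A+1$ flag qubits. Let $|*\rangle$ be their all-zero state and let $|e_i\rangle$ have a single $1$ in position $i$. Set

$$
|u_i\rangle=\sqrt{1-\eta}\,|*\rangle+\sqrt\eta\,|e_i\rangle,\qquad Q_i=P_i\otimes|u_i\rangle\langle u_i| .
$$

Let $\Pi_b$ project onto the span of the ranges of $Q_0,\dots,Q_b$. For $x_i\in\operatorname{ran}Q_i$, the components along the $|e_i\rangle$ give $\|\sum_ix_i\|^2\ge\eta\sum_i\|x_i\|^2$. Hence the summation map $V$ on $\bigoplus_{i\le b}\operatorname{ran}Q_i$ satisfies $V^\dagger V\ge\eta\mathbb I$. The operator $VV^\dagger=\sum_{i\le b}Q_i$ has the same non-zero spectrum, so

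$$
Q_b\le\Pi_b\le\frac1\eta\sum_{i\le b}Q_i.\tag{B1}
$$

The measurement starts with all ancillas and flags in zero and runs through stages $b=0,\dots,A$. Stage $b$ consists of $r=\lceil(A+1)^2\eta^{-1}\log\eta^{-1}\rceil$ sweeps. Each sweep measures $\{Q_i,\mathbb I-Q_i\}$ for $i=0,\dots,b$ in order. The outcome $Y$ is the first stage in which some $Q_i$ is observed, and $\infty$ if there is none. Each elementary measurement is recorded in a fresh qubit using $2G+O(A+1)$ gates, which gives the stated cost.

A sweep in which no $Q_i$ is observed applies $W_b=(\mathbb I-Q_b)\cdots(\mathbb I-Q_0)$. We bound its action on $\operatorname{ran}\Pi_b$ by the standard estimate for cyclic projections. For $w\in\operatorname{ran}\Pi_b$, put $w_{-1}=w$ and $w_i=(\mathbb I-Q_i)w_{i-1}$. By Pythagoras,

$$
L:=\|w\|^2-\|W_bw\|^2=\sum_{i=0}^b\|w_{i-1}-w_i\|^2 .
$$

Since $Q_iw_i=0$, Cauchy–Schwarz gives $\|Q_iw\|^2\le\|w-w_i\|^2\le(b+1)L$. Summing over $i$ and using (B1) yields $\eta\|w\|^2\le(b+1)^2L$. As $W_b$ preserves $\operatorname{ran}\Pi_b$, we obtain

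$$
\|W_b^rw\|^2\le\big(1-\eta/(A+1)^2\big)^r\|w\|^2\le\eta\|w\|^2 .
$$

By linearity we may take $\tau$ pure. Let $v$ be its vector together with the initial ancillas and flags. All $W_{b'}$ with $b'\le b$ are contractions that commute with $\Pi_b$ and act as the identity on its kernel. Therefore

$$
\mathbb P_\tau[Y>b]=\|(\mathbb I-\Pi_b)v\|^2+\|W_b^r\cdots W_0^r\,\Pi_bv\|^2,
$$

and the last term lies in $[0,\eta]$. Thus $\|\Pi_bv\|^2-\eta\le\mathbb P_\tau[Y\le b]\le\|\Pi_bv\|^2$. The lemma follows from (B1) and $\|Q_iv\|^2=(1-\eta)\operatorname{Tr}[S_i\tau]$. ∎

The upper bound is linear in $\tau$, so it also holds for subnormalized states.

## Appendix C: Error reduction across block lengths

**Theorem C.1 (Finite-size error reduction).** *There is an absolute constant $C$ with the following property. Let $0<\gamma\le1$, let $K\ge(5/\gamma)^4$ and $m_0,J\ge1$ be integers, and set $m_j=K^jm_0$. For $j=0,\dots,J$, let $T_j$ be a test on $m_j$ copies with at most $G\ge1$ gates, error at most $\epsilon_j\in[1/2,1]$ and exponent at least $R\ge0$.*

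*Then there is a test on $m_{2J}$ copies with at most $GK^{2CJ}$ gates, error at most $K^{-J/2}$, and exponent at least*

$$
\Big(1-\prod_{j=0}^J(\epsilon_j+\gamma)\Big)R-\frac{12J\log K}{m_0}.
$$

*Proof.* The construction does not depend on $R$, so we may take $R$ finite. Set $d_i=1$ and $s_i=0$ for $i<0$. For $0\le i\le J$, set

$$
d_i=(\epsilon_i+\gamma)d_{i-1},\qquad s_i=s_{i-1}+\frac{6J\log K}{m_i}.
$$

Since $\epsilon_i\ge1/2$, we have

$$
d_{i-b}\le2^{b-1}d_{i-1}\qquad\text{for all }b\ge1.\tag{C1}
$$

For all integers $i\le J$ and $0\le j\le2J$ with $i<j$, we construct a test $S_{i,j}$ on $m_j$ copies with

* (a) error at most $K^{-(j-i)/2}$,
* (b) exponent at least $(1-d_i)R-s_i$,
* (c) at most $GK^{Cj}$ gates.

Then $S_{J,2J}$ proves the theorem, because $s_J\le12J\log K/m_0$. For $i<0$, the test that always accepts has all three properties. We proceed by induction on $i\ge0$.

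*Construction.* Let $a=j-i$, $B=K^a$ and $\eta=K^{-2a}$. Split the $m_j$ copies into $B$ blocks of $m_i$ copies. On each block, perform the measurement of Lemma B.1 with accuracy $\eta$ for the list

$$
T_i,\ S_{i-1,i},\ S_{i-2,i},\ \dots,\ S_{i-4a,i}.
$$

Assign to the outcome $Y$ the penalty $Z=z_Y$, where $z_0=z_\infty=0$ and $z_b=2^{b-1}$ for $1\le b\le4a$. The test $S_{i,j}$ accepts if no block returns $\infty$ and the average penalty is at most $\epsilon_i+\gamma$.

*Property (a).* Under $\rho$, the outcomes of different blocks are independent. Lemma B.1 and the induction hypothesis give

$$
\mathbb P[Y>0]\le\epsilon_i+2\eta,\qquad\mathbb P[Y>b]\le K^{-b/2}+2\eta\le3K^{-b/2}\quad(1\le b\le4a).
$$

Using $\sqrt K\ge25/\gamma^2$, we obtain

$$
\mathbb E Z\le\epsilon_i+2\eta+3\sum_{b\ge1}\Big(\frac2{\sqrt K}\Big)^b\le\epsilon_i+\frac9{\sqrt K}\le\epsilon_i+\frac\gamma2,
$$

$$
\mathbb E Z^2\le1+3\sum_{b\ge1}\Big(\frac4{\sqrt K}\Big)^b\le4 .
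$$

By Chebyshev's inequality, the average penalty exceeds $\epsilon_i+\gamma$ with probability at most $16\gamma^{-2}K^{-a}$. Some block returns $\infty$ with probability at most $3BK^{-2a}=3K^{-a}$. The total error is at most $19\gamma^{-2}K^{-a}\le K^{1/2-a}\le K^{-a/2}$.

*Property (b).* By (C1) and the induction hypothesis, each list entry with index at most $b$ has exponent at least $(1-z_bd_{i-1})R-s_{i-1}$. Lemma B.1 therefore bounds the weight of a finite outcome $b$ under $\sigma^{\otimes m_i}$ by

$$
(4a+1)K^{2a}\exp\big(-m_i[(1-z_bd_{i-1})R-s_{i-1}]\big).
$$

Weights multiply across blocks. At most $(4a+1)^B$ outcome strings are accepted, and each has average penalty at most $d_i/d_{i-1}$. Hence

$$
\sigma(S_{i,j})\le\big[(4a+1)^2K^{2a}\big]^B\exp\big(-m_j[(1-d_i)R-s_{i-1}]\big).
$$

Since $(4a+1)^2\le K^a$ and $a\le2J$, the prefactor lowers the exponent by at most $6J\log K/m_i$.

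*Property (c).* Every list entry has at most $GK^{Ci}$ gates. The number of blocks, the length of the list and $1/\eta$ are all polynomial in $K^a$. The final decision adds $B$ integers of $O(a)$ bits and compares the sum with a fixed integer. The total cost is thus at most $GK^{Ci}\operatorname{poly}(K^a)$, for a polynomial that does not depend on $C$. Choosing $C$ large enough bounds this by $GK^{Ci}K^{Ca}=GK^{Cj}$. ∎

## Appendix D: Computational strong converse

**Theorem D.1 (Strong converse).** *Let $\epsilon,\delta\in(0,1)$ and $c>0$ be constants.*

1. *If $R$ is a rate for $\underline D^\epsilon$, then $[(1-n^{-c})R-n^{-c}]_+$ is reliable.*
2. *If $R$ is a rate for $\underline D^\epsilon_{\mathbb N}$, then $[(1-\delta)R-n^{-c}]_+$ is reliable.*
3. *If $\underline D^0\le\operatorname{poly}(n)$, in particular if $\underline D\le\operatorname{poly}(n)$, then $\underline D^\epsilon\simeq\underline D\simeq\underline D^0$.*

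*Proof.* A rate remains a rate when $\epsilon$ or $\ell$ increases. We may therefore assume that $\epsilon\ge1/2$ and that $\ell\ge c+2$ is an integer. Set $\gamma=(1-\epsilon)/4$, so that $\epsilon+\gamma=1-3\gamma$.

(1) Let $K=\lceil(5/\gamma)^4\rceil$ and $J=\lceil(c/\gamma)\log n\rceil$. We first find a geometric sequence of block lengths at which enough tests exist.

Call $k\ge\ell$ *good for $n$* if the inequality of Definition A.1 holds. The good exponents form a union of intervals, and every $k$ is good for all large $n$. The shifts $t_j=j\log K/\log n$ with $0\le j\le J$ are bounded by a constant $t$. By dominated convergence, the bad exponents in $[\ell,\ell+1+t]$ have Lebesgue measure at most $1/2$ for all large $n$.

For $k$ uniform in $[\ell,\ell+1]$, each $k+t_j$ is then good with probability at least $1/2$. We can thus fix $k=k(n)$ such that $k+t_j$ is good for at least half of the indices $j\in\{0,\dots,J\}$. With $m_0=\lceil n^k\rceil$ and $m_j=K^jm_0$, we have

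$$
(1-n^{-\ell})m_j\le\lceil n^{k+t_j}\rceil\le m_j .
$$

For a good index, take the test on $\lceil n^{k+t_j}\rceil$ copies, ignore the remaining copies, and set $\epsilon_j=\epsilon$. For a bad index, take the test that always rejects and set $\epsilon_j=1$. All these tests have exponent at least $(1-n^{-\ell})R$ and at most $\lceil n^{\ell+1+t}\rceil^\ell$ gates. Good indices have $\epsilon_j+\gamma\le e^{-3\gamma}$ and bad ones have $\epsilon_j+\gamma\le e^\gamma$, so

$$
\prod_{j=0}^J(\epsilon_j+\gamma)\le e^{-\gamma(J+1)}\le n^{-c}.
$$

As $K^J\le\operatorname{poly}(n)$, Theorem C.1 yields a test with polynomially many copies and gates. For large $n$, its error is at most $n^{-c}$ and its exponent is at least $(1-n^{-c})^2R-n^{-c}$. By Lemma A.3, $[(1-n^{-c})^4R-2n^{-c}]_+$ is reliable. Since $c$ was arbitrary, the claim follows.

(2) Take $K=n$, $m_0=n^\ell$ and a constant $J\ge1$ with $(1-3\gamma)^{J+1}\le\delta/2$. For large $n$, tests exist at all of the finitely many block lengths $n^{\ell+j}$, and $K\ge(5/\gamma)^4$. Theorem C.1 gives a polynomial-size test with error at most $n^{-J/2}$ and exponent at least $(1-\delta/2)R-n^{-c-1}$. Now apply Lemma A.3 with $c+1$ in place of $c$.

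(3) By (1), every rate $R$ for $\underline D^\epsilon$ is polynomially bounded. Applying (1) with a larger constant then shows that $[R-n^{-c}]_+$ is reliable for every $c$. Hence $\underline D^\epsilon\lesssim\underline D^0$, and (A1) gives the rest. ∎

## Appendix E: Computational Stein's lemma at every error

**Theorem E.1 (Stein's lemma with strong converse).** *Let $\rho_n,\sigma_n$ be states with $\underline D^{\mathbf 2}_\alpha(\rho_n\|\sigma_n)\le\operatorname{poly}(n)$ for some fixed $\alpha\in(1,\infty]$. For every constant $\epsilon\in(0,1)$,*

$$
\underline D^\epsilon\simeq\underline D^0\simeq\underline D^{\mathbf 2}\simeq\underline D^{\mathbf 2}_{\mathbb N}.
$$

The hypothesis follows from that of Ref. [1], because $\underline D^{\mathbf 2}_\alpha\le\underline D^{\mathbf 2}_{\max}\le\underline D^{\mathbf 2}_{\max,\mathbb N}$. It is strictly weaker: bits that equal $1$ with probabilities $e^{-2^n}$ and $e^{-2^{n+1}}$ have $D_2\le\log2$ and $D_{\max}=2^n$.

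*Proof.* By monotonicity in $\alpha$, we may assume $\alpha<\infty$. Let $\alpha'=\alpha/(\alpha-1)$, and let $u\ge1$ be an integer with $\underline D^{\mathbf 2}_\alpha\le n^u$.

Consider any sequence of polynomial-size tests $T$ on $m\le\operatorname{poly}(n)$ copies, with $p=\rho_n(T)>0$ and $q=\sigma_n(T)$. On $N\ge m$ copies, accept if all $\lfloor N/m\rfloor\ge N/(2m)$ independent runs accept. The Rényi divergence of this test is at least $\lfloor N/m\rfloor(\log\frac1q-\alpha'\log\frac1p)$. Hence $\frac1{2m}[\log\frac1q-\alpha'\log\frac1p]_+$ is a rate for $\underline D^{\mathbf 2}_\alpha$, and for large $n$,

$$
\frac1m\log\frac1q\le2n^u+\alpha'\log\frac1p .\tag{E1}
$$

In particular $\underline D^\epsilon\le3n^u$, so Theorem D.1 gives $\underline D^\epsilon\simeq\underline D^0$.

Next, a test on $N$ copies with error at most $e^{-\sqrt N}$ and exponent at least $R$ has binary relative entropy at least $(1-e^{-\sqrt N})NR-\log2$. As reliable rates are polynomially bounded, this gives $\underline D^0\lesssim\underline D^{\mathbf 2}\le\underline D^{\mathbf 2}_{\mathbb N}$.

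It remains to show $\underline D^{\mathbf 2}_{\mathbb N}\lesssim\underline D^0$. Let $R$ be a rate for $\underline D^{\mathbf 2}_{\mathbb N}$. Fix $c>0$, set $c'=c+u+1$, and take $m=n^k$ with an integer $k\ge\max\{\ell,c'\}$. Choose a test whose binary relative entropy is at least $m\min\{R,4n^u\}-1$. Label its outcomes so that $p\ge q$ and $p>0$. Its relative entropy is then at most $p\log\frac1q$. With $r=\frac1m\log\frac1q$, inequality (E1) gives

$$
\min\{R,4n^u\}-\frac1m\le pr\le2pn^u+\alpha'p\log\frac1p .
$$

For large $n$, this forces $R<4n^u$. If $p<n^{-c'}$, it even forces $R\le n^{-c}$, and for those $n$ we substitute the test that always accepts. For all other $n$, we have $p\ge n^{-c'}$ and $pr\ge R-n^{-c'}$. Lemma A.3, applied with $c'$, shows that $[R-n^{-c}]_+$ is reliable. ∎

**Corollary E.2 (Formula without a Rényi condition).** *Let $\rho_n,\sigma_n$ be states with $\underline D(\rho_n\|\sigma_n)\le\operatorname{poly}(n)$, and set $\sigma_n^{(j)}=(1-e^{-n^j})\sigma_n+e^{-n^j}\rho_n$. For every constant $\epsilon\in(0,1)$,*

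$$
\underline D^\epsilon(\rho_n\|\sigma_n)\simeq\sup_{j\ge1}\underline D^{\mathbf 2}(\rho_n\|\sigma^{(j)}_n).
$$

*Proof.* Since $\rho_n\le e^{n^j}\sigma^{(j)}_n$, Theorem E.1 applies to each perturbed pair. Together with Theorem D.1, this lets us replace the divergences on both sides by $\underline D^0$.

The inequality $\sigma_n\le\sigma_n^{(j)}/(1-e^{-n^j})$ shows that replacing $\sigma_n^{(j)}$ by $\sigma_n$ lowers the exponent of any test only negligibly. This proves $\gtrsim$.

Conversely, let $R\le n^u$ be reliable for $\sigma_n$, and take the corresponding test $T$ on $m=n^k$ copies, with $u$ and $k$ integers. For $j=k+u+1$ and large $n$,

$$
\sigma_n^{(j)}(T)\le e^{-mR}+me^{-n^j}\le2e^{-mR}.
$$

Given $c$, choose $k$ large enough. Lemma A.3 then shows that $[R-n^{-c}]_+$ is reliable for $\sigma_n^{(j)}$. ∎

## Appendix F: Separations between error regimes

**Proposition F.1 (Sharpness).** *For each of the following statements, there are distributions $P_n,Q_n$ on $\{0,\dots,n\}$ with $D:=D(P_n\|Q_n)=1/3-o(1)$ that satisfy it.*

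1. *For a prescribed function $\epsilon(n)\to1$ with values in $(0,1)$: $\underline D^{\epsilon(n)}\ge D$, but $\underline D\lesssim D-1/n$.*
2. *$\underline D^{3/4}_{\mathbb N}\ge D$, but $\underline D^{1/4}_{\mathbb N}\le D-1/n$.*

*Proof.* Let $b=\min\{n,\lfloor(1-\epsilon(n))^{-1/3}\rfloor\}$ in case (1), and $b=n$ in case (2). In both cases $b\to\infty$, and we take $n$ large throughout. For $1\le j\le n$, set

$$
w_j=4^{-j},\qquad P(j)=b^{-j},\qquad Q(j)=b^{-j}\exp(-b^jw_j),
$$

and put the remaining mass on $0$. The log-likelihood ratio $Z=\log(P/Q)$ satisfies $Z(j)=b^jw_j$ for $j\ge1$ and $-O(1/b)\le Z(0)\le0$. This gives $D=1/3-o(1)$.

Let $Z_k$ equal $Z$ on the symbols up to $k$ and zero on the others. For $1\le k<n$, under $P$,

$$
D-\frac{w_k}3\le\mathbb EZ_k\le D-\frac{w_k}4,\qquad\mathbb EZ_k^2\le\sum_{j=0}^k\Big(\frac b{16}\Big)^j\le2b^kw_k^2 .\tag{F1}
$$

A bar denotes the average over $m$ samples. We only use $b^k\le m\le\operatorname{poly}(n)$, so $k=o(\log n)$ and $w_k=n^{-o(1)}$.

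*Upper bounds.* Let $m=b^{k+1}$. No symbol above $k$ occurs with probability $e^{-1}-o(1)$. By (F1) and Chebyshev's inequality, $\bar Z_k\le D-w_k/8$ except with probability $128/b$. Thus $\bar Z\le D-w_k/8$ with probability at least $1/3$.

A test with error at most $1/4$ accepts $P$-mass at least $1/12$ inside this event. Its type II error is therefore at least $\frac1{12}e^{-m(D-w_k/8)}$, and its exponent is at most $D-w_k/16\le D-1/n$. For $b=n$, this bounds $\underline D^{1/4}_{\mathbb N}$. In general it bounds $\underline D^0$, and hence $\underline D$ by Theorem D.1.

*Lower bounds.* Store the values of $Z$, rounded down to multiples of $1/n$, in a lookup table. Accept if their average is at least $D$. This test has $\operatorname{poly}(m,n)$ gates and exponent at least $D$, and it accepts whenever $\bar Z\ge D+1/n$.

In case (2), let $m=n^{k+1}$. The symbol $k+1$ occurs at least twice with probability $1-2/e-o(1)$, and then contributes at least $w_k/2$ to $\bar Z$. Also, $\bar Z_k\ge D-5w_k/12$ with probability $1-O(1/n)$. Since $1-2/e>1/4$, we have $\bar Z\ge D+w_k/12$ with probability at least $1/4$.

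In case (1), let $m\ge n^5$ and choose $k$ with $b^{k+3}\le m<b^{k+4}$. The symbol $k+5$ occurs with probability at least $b^{-2}/2$, and then contributes at least $bw_{k+5}\ge2w_k$ to $\bar Z$. Also, $\bar Z_k\ge D-w_k$ except with probability $5b^{-3}$. Hence $\bar Z\ge D+w_k$ with probability at least $b^{-3}\ge1-\epsilon(n)$. ∎

## Appendix G: Computational entropy at inverse polynomial success probability

Arrange $N=mB$ systems of dimension $d\ge2$ in $m$ rows of length $B$. A string $\pi\in\{1,\dots,B\}^m$ selects one system from each row. For an operator $X$ on $m$ systems, let $X_\pi$ act as $X$ on the selected systems. Let $\bar X=\mathbb E_\pi X_\pi$ for uniform $\pi$.

**Lemma G.1 (Rank of an averaged test).** *For $0\le T\le\mathbb I$ and $0<\theta\le1$,*

$$
\operatorname{rank}\{\bar T\ge\theta\}\le\Big[\frac{4\operatorname{Tr}T}{\theta}\,(2md^2)^{2\sqrt{m/\theta}}\Big]^B .
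$$

*Proof.* Let $P=\{T\ge\theta/2\}$ and $V=\operatorname{ran}P$. Then $T\le P+\frac\theta2\mathbb I$ and $\dim V\le2\operatorname{Tr}T/\theta$. If $V=0$, the rank is zero, so assume otherwise.

Let $V_k$ be the span of all $Ov$ with $v\in V$ and $O$ acting on at most $k$ systems. Then $V_m$ is the whole space, and $\dim V_k\le(md^2)^k\dim V$. Following Refs. [13, 14], define the distance operator $H=\sum_{k\ge0}(\mathbb I-P_{V_k})$, where $P_{V_k}$ projects onto $V_k$. It has eigenvalue $k$ on $V_k\ominus V_{k-1}$, and $PH=0$.

Let $V_k^{(i)}$ be the span of the images of $V_k$ under all operators on system $i$. Its projector acts trivially on system $i$, and $V_k\subseteq V_k^{(i)}\subseteq V_{k+1}$. Replacing $V_k$ by $V_k^{(i)}$ in the definition of $H$ gives an operator $H^{(i)}$ that acts trivially on system $i$ and satisfies $0\le H-H^{(i)}\le\mathbb I$. Hence $\|H_\pi-H_{\pi'}\|\le1$ whenever $\pi$ and $\pi'$ differ in one coordinate.

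Revealing the coordinates of $\pi$ one at a time writes $H_\pi-\bar H$ as a sum of $m$ Hermitian martingale differences of norm at most one. The cross terms vanish in expectation, so

$$
\mathbb E_\pi(H_\pi-\bar H)^2\le m\,\mathbb I .
$$

Set $t=2\sqrt{m/\theta}$. A unit vector $v$ in the range of $\{\bar H\ge t\}$ can be written as $v=\bar Hw$ with $\|w\|\le1/t$. Then $P_\pi v=P_\pi(\bar H-H_\pi)w$, so $\mathbb E_\pi\|P_\pi v\|^2\le m/t^2=\theta/4$ and $\langle v|\bar T|v\rangle\le3\theta/4$. The ranges of $\{\bar T\ge\theta\}$ and $\{\bar H\ge t\}$ thus intersect trivially, and

$$
\operatorname{rank}\{\bar T\ge\theta\}\le\operatorname{rank}\{\bar H<t\}.
$$

If the right side is non-zero, let $\mu$ be the maximally mixed state on that subspace. It is invariant under permutations within each row. All selections $\pi$ therefore have the same marginal $\nu$, and $\operatorname{Tr}[\nu H]=\operatorname{Tr}[\mu\bar H]\le t$. Subadditivity over the $B$ columns and the Gibbs variational inequality give

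$$
\log\operatorname{rank}\{\bar H<t\}=S(\mu)\le BS(\nu)\le B\big(\beta t+\log\operatorname{Tr}e^{-\beta H}\big)
$$

for every $\beta>0$. For $\beta=\log(2md^2)$, we have $\operatorname{Tr}e^{-\beta H}\le2\dim V$, which proves the lemma. ∎

We use Marriott–Watrous amplification in the following form [15]. Given a $G$-gate test with effect $E$, an integer $r$ and a threshold $s$, there is a test with $\operatorname{poly}(G,r)$ gates and effect $\varphi(E)$, where $\varphi(x)=\mathbb P[\operatorname{Binomial}(r,x)\ge sr]$.

**Theorem G.2 (Strong converse for computational entropy).** *For every state $\rho_n$ with $\log d_n\le\operatorname{poly}(n)$ and every constant $c>0$,*

$$
\underline D_{\mathbb N}^{\,1-n^{-c}}(\rho_n\|\omega_n)\simeq\underline D^0(\rho_n\|\omega_n).
$$

The versions with real exponents, with constant error and with $\epsilon\to0$ lie between these two quantities, so they all agree.

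*Proof.* Only $\lesssim$ needs an argument. Let $R$ be a rate for the left side, and write $p=n^{-c}$ and $d=d_n$. Take the corresponding test $T$ on $m=n^k\ge1/p$ copies. Then $p\le\operatorname{Tr}T\le d^me^{-mR}$, and in particular $R\le\log d+1$.

Fix $c'>0$, and let $B$ be the smallest power of two with $B\ge8mn^{c'}/p^2$. The effect $\bar T$ is implemented with polynomially many gates by drawing $\pi$, swapping the selected systems into place and running $T$. Amplify it with $s=3p/8$ and $r=\lceil32p^{-2}N\log d\rceil$ to obtain the test $\Lambda=\varphi(\bar T)$. Hoeffding's inequality gives $\varphi\le d^{-N}$ on $[0,p/4]$ and $\varphi\ge1-d^{-N}$ on $[p/2,1]$.

Under $\rho_n^{\otimes N}$, the observable $\bar T$ has mean at least $p$. Its variance is at most $m/B$, because two independent selections are disjoint except with probability $m/B$. By Chebyshev's inequality, $\Lambda$ has error at most $4m/(Bp^2)+d^{-N}\le n^{-c'}$.

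Moreover, $\operatorname{Tr}\Lambda\le\operatorname{rank}\{\bar T\ge p/4\}+1$. The bound of Lemma G.1 at $\theta=p/4$ is at least one, so

$$
\omega_n(\Lambda)\le2e^{-NR}\Big[\frac{16}p(2md^2)^{4\sqrt{m/p}}\Big]^B .
$$

The exponent of $\Lambda$ is therefore at least $R-O(\log(md/p)/\sqrt{mp})$. For sufficiently large $k$, this is at least $R-n^{-c'}$. As $R$ is polynomially bounded and $c'$ is arbitrary, Lemma A.3 completes the proof. ∎

## Appendix H: Computational Rains bound at every error

Let $\phi$ be the two-qubit maximally entangled state. Consider the largest value of $M\log2$ for which a $G$-gate LOCC channel maps the input to a state of root fidelity at least $1-\epsilon$ with $\phi^{\otimes M}$. Regularizing it as in Definition A.1 gives $\underline E_D^\epsilon$. The computational Rains bound is

$$
\underline R(\rho_n)=\inf\big\{\underline D(\rho_n\|\sigma_n)\ \big|\ \sigma_n\ge0,\ \|\sigma_n^{T_B}\|_1\le1\big\}.
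$$

**Corollary H.1 (Strong converse Rains bound).** *For every bipartite state $\rho_n$ of polynomially many qubits and every constant $\epsilon\in(0,1)$, we have $\underline E_D^\epsilon(\rho_n)\lesssim\underline R(\rho_n)$.*

*Proof.* We use Rains' inequality [16]: for every LOCC channel $\Phi$ and every $X\ge0$,

$$
\operatorname{Tr}\big[\phi^{\otimes M}\Phi(X)\big]\le2^{-M}\|X^{T_B}\|_1 .
$$

Let $R$ be a rate for $\underline E_D^\epsilon$. Taking $X=\rho_n^{\otimes m}$ shows that $R\le\log\dim\rho_n+O(1)$, so $R$ is polynomially bounded.

Running the protocol and then projecting onto $\phi^{\otimes M}$ is a test with polynomially many gates and error at most $\epsilon'=1-(1-\epsilon)^2<1$. Every $\sigma_n$ in the definition of $\underline R$ has trace at most one, and the test has exponent at least $R$ against it. Thus $R$ is a rate for $\underline D^{\epsilon'}(\rho_n\|\sigma_n)$.

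By Theorem D.1(1) and (A1), we have $[R-n^{-c}]_+\le\underline D(\rho_n\|\sigma_n)$ for every $c$. Taking the infimum over $\sigma_n$ proves the claim. ∎
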